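\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,booktabs}

\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bLambda}{\mathbf{\Lambda}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bO}{\mathbf{O}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
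\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Spectral limits of group knockoffs with optimally chosen groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group knockoffs give up resolution in exchange for power. Current algorithms optimize the knockoffs for a partition of the variables that is supplied in advance. We ask how much more can be gained by optimizing the partition as well, when $p$ variables are divided into groups of size at most $k\ge 2$.

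We measure quality by separation, half the mean squared difference between a variable and its knockoff. For every covariance spectrum we determine the separation that can be guaranteed for most variables, up to constant factors in the separation and in $k$. The answer is a reverse water-filling formula. A probabilistic construction attains it for every covariance matrix. When the eigenvectors are uniformly random, with high probability no partition and no valid knockoffs do better. Relative to the conditional variance of a variable given the others, the worst-case separation has order $d/p$, where
\[
d=k+\min\bigl\{k\log(ep/k),\ \sqrt{p\log(ep/k)}\bigr\}.
\]
Maximum entropy knockoffs on arbitrary balanced groups come within a logarithmic factor of this worst-case value, and within a constant factor when $k\ge\sqrt{p\log p}$.

The same rate governs power. Consider sparse Gaussian linear models with randomly placed effects of size $b$, bounded signal variance, and correlation matrices with bounded norm and variance inflation factors. For $k\le p/\log p$ and groups chosen before seeing the data, the best knockoff filter needs order $p/(b^2d)$ samples in the worst case. Order $(\log p)/b^2$ samples suffice to identify every effect without knockoffs.
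\end{abstract}

\section{Introduction}\label{sec:intro}

When explanatory variables are strongly dependent, a data set may show that one of several variables affects an outcome without revealing which. It is then sensible to report groups of variables. The knockoff filter \citep{barber2015,candes2018} can do this while controlling the false discovery rate (FDR), through the group knockoffs of \citet{dai2016} and \citet{katsevich2019}. The synthetic controls need only be exchangeable with the original variables one group at a time, so they can be placed farther from the originals.

\citet{chu2023} made this freedom usable at the scale of genome-wide association studies (GWAS). They form groups by hierarchical clustering and optimize a block-diagonal matrix $\bS$ that determines the covariance between variables and knockoffs. Of the criteria they compare, maximum entropy (ME) generally has the best empirical power. Their pipeline leaves two things that one might hope to improve, the knockoffs and the groups. This paper asks how far the two together can be improved at a given resolution, that is, with at most $k$ variables per group.

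The closest earlier result concerns ungrouped, fixed-$X$ knockoffs. \citet{li2021} showed that every such procedure can be powerless on problems that the Bonferroni correction solves. The cause is a large eigenvalue of the inverse Gram matrix with a dense eigenvector. Other work on power studies particular constructions and statistics \citep{liu2019,spector2022}, or finds the best statistic for given knockoffs, including group knockoffs \citep{spectorfithian2022}. To our knowledge, no bound is known that holds over all partitions. The obstruction of Li and Fithian does not supply one. In their leading example the inverse Gram matrix is equicorrelated, and arbitrary pairs already restore a constant separation, because the difference of two coordinate vectors is orthogonal to the troublesome eigenvector.

We show that this is an instance of a general rule. Arbitrary groups of size $k$ neutralize order $k$ small eigenvalues of the covariance, and the ME solver finds this gain by itself. Well-chosen groups can do more, because the choice of $k$ variables among $p$ carries about $k\log(ep/k)$ nats of information, which can be spent on further eigenvalues. Our main results give the exchange rate, with matching bounds for every spectrum. One consequence is a plateau: in the worst case, increasing the group size from $\sqrt{p/\log p}$ to $\sqrt{p\log p}$ gains only a constant factor.

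The proofs borrow three ideas. Our construction uses the decomposition of a measure through a Gaussian channel, due to \citet{eldan2020} and put in this form by \citet{elalaoui2022}. It ends with column selection by Pietsch factorization, as in the proof of the Kashin--Tzafriri theorem presented by \citet{tropp2009}. The converse takes a union bound over subsets of variables, as is usual for restricted isometries \citep{baraniuk2008}. Extreme eigenvalues of principal submatrices of isotropic Wishart matrices were studied by \citet{cai2019}. We need a joint bound on all the small eigenvalues under an arbitrary spectrum, and we prove one.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:me} treats prescribed groups, and Section \ref{sec:choice} constructs better ones. Section \ref{sec:limit} gives the matching limit, Section \ref{sec:worst} the worst-case rate, and Section \ref{sec:power} its consequences for power. The proofs are in the supplement.

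\section{Problem statement}\label{sec:problem}

Let $X\in\mathbb{R}^p$ be centered, with covariance $\bSigma\succ0$ and precision matrix $\bOmega=\bSigma^{-1}$. The eigenvalues of $\bSigma$ are $\lambda_1\le\dots\le\lambda_p$, with orthonormal eigenvectors $\bu_1,\dots,\bu_p$. We set $\lambda_i=\infty$ for $i>p$. A \emph{$k$-partition} divides $[p]$ into groups $\cA_1,\dots,\cA_g$ of size at most $k$. Throughout,
\[
L=\log(ep/k),
\]
and $C$ denotes an absolute constant whose value may change.

Write $X^{(0)}=X$. The vectors $X^{(1)},\dots,X^{(m)}$ are \emph{exact group knockoffs} if they are independent of the response given $X$, and the joint law of the $m+1$ copies is unchanged when they are permuted separately in each group. They are \emph{second-order} group knockoffs if the first two moments have this invariance. In either case $\Cov(X^{(a)},X^{(a')})=\bSigma-\bS$ for $a\ne a'$, where $\bS$ is symmetric and block-diagonal with blocks $\bS_1,\dots,\bS_g$. Since $X-X^{(1)}$ and $X+X^{(1)}$ have covariances $2\bS$ and $2(2\bSigma-\bS)$,
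\begin{equation}\label{eq:adm}
0\preceq\bS\preceq2\bSigma .
\end{equation}
We call a block-diagonal $\bS$ satisfying \eqref{eq:adm} \emph{admissible} for the partition. An upper bound over admissible matrices applies to every valid construction, Gaussian or not, with any number of copies. Conversely, an admissible $\bS\preceq\bSigma$ defines second-order knockoffs for every $m$, and these are exact when $X$ is Gaussian.

The \emph{separation} of variable $j$ is
\[
S_{jj}=\tfrac12\,\E\bigl(X_j-X_j^{(1)}\bigr)^2 .
\]
For standardized variables it is one minus the correlation between $X_j$ and its knockoff. Large separation alone does not ensure power, since $2\bSigma-\bS$ may be singular \citep{spector2022}. Our construction avoids this by keeping $\bS\preceq\bSigma$.

For inference we use the filter of \citet{gimenez2019}, which is knockoff+ when $m=1$. A \emph{statistic} gives each group a magnitude $\tau_\gamma\ge0$ and, when $\tau_\gamma>0$, a winning copy $\kappa_\gamma\in\{0,\dots,m\}$. Permuting copies within groups must preserve the magnitudes and permute the winners accordingly. Among the groups with $\tau_\gamma\ge\tau>0$, let $V_+(\tau)$ count those with $\kappa_\gamma=0$ and let $V_-(\tau)$ count the others. At level $q$, the filter takes the smallest positive magnitude $\tau$ with
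\begin{equation}\label{eq:filter}
1+V_-(\tau)\le qm\max\{1,V_+(\tau)\}
\end{equation}
and rejects the groups counted by $V_+(\tau)$. If there is no such $\tau$, it rejects nothing.

\vspace*{.55cm}
\noindent{\huge\sc Methods}

\section{Maximum entropy knockoffs with prescribed groups}\label{sec:me}

For $B\subseteq[p]$ and an integer $0\le\ell<p$, let $\bP_B^{\ell}$ be the orthogonal projector onto the vectors that are supported on $B$ and orthogonal to $\bu_1,\dots,\bu_\ell$. Its trace is at least $|B|-\ell$. Projectors for disjoint sets have orthogonal ranges. Hence, for any $B$ and any partition,
\begin{equation}\label{eq:deflate}
\#\{j\in B:(\bP_B^{\ell})_{jj}<\tfrac12\}\le2\ell,
\qquad
\lambda_{\ell+1}\sum_{\gamma=1}^g\bP^{\ell}_{\cA_\gamma}\preceq\bSigma .
\end{equation}
Groups much larger than $\ell$ can therefore ignore the $\ell$ smallest eigenvalues. The ME criterion of \citet{chu2023}, which maximizes $m\log\det\bS+\log\det(\frac{m+1}{m}\bSigma-\bS)$ over feasible block-diagonal $\bS$, does so without being given $\ell$.

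\begin{thm}\label{thm:me}
Fix a partition into $g$ groups, and let $\bS^{\rm ME}$ be the ME solution for any $m\ge1$.
\begin{enumerate}
\item[(i)] For $\epsilon\in(0,1)$, all but at most $\epsilon p$ indices satisfy $S^{\rm ME}_{jj}\ge\frac{\epsilon}{8}\lambda_{\lceil\epsilon p/(4g)\rceil}$.
\item[(ii)] Every index satisfies $S^{\rm ME}_{jj}\ge1/(g\,\Omega_{jj})$.
\item[(iii)] If all groups have size $k$, then for every spectrum there is a $\bSigma$ with that spectrum for which every admissible $\bS$ has $\tr(\bS)/p\le2\lambda_k$.
\end{enumerate}
\end{thm}

Up to constants in the separation and the group size, prescribed groups of size $k$ thus guarantee $\lambda_k$ and no more. A better guarantee in terms of the spectrum has to come from the choice of groups.

\section{Exploiting the choice of groups}\label{sec:choice}

For $t>0$ and real $\ell\ge0$, put
\[
N(t)=\sum_{i}\min\{1,t/\lambda_i\},
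\qquad
H_\ell(t)=\sum_{i>\ell}\log^+(t/\lambda_i),
\]
where $\log^+=\max\{\log,0\}$. In reverse water-filling for the source $\mathcal{N}(0,\bOmega)$ at water level $1/t$, the distortion is $N(t)/t$ and the rate is $H_0(t)/2$ \citep{cover2006}. The sum $H_\ell$ omits the directions that \eqref{eq:deflate} removes at no cost.

\begin{definition}\label{def:w}
The water-filling value of the spectrum, for group size $k$ and a constant $\theta>0$ with $\theta k<p$, is
\[
w_k(\theta)=\max\left\{\frac{t}{1+N(t)H_{\theta k}(t)/(pL)}\ :\ t>0,\ \ H_{\theta k}(t)\le\theta kL\right\}.
\]
\end{definition}

This value is nondecreasing in $\theta$. If $t$ is feasible, then at most $\theta k(1+L)$ eigenvalues are at or below $t/e$. Also, $H_{\theta k}$ vanishes at $\lambda_{\lfloor\theta k\rfloor+1}$. Therefore
\begin{equation}\label{eq:sandwich}
\lambda_{\lfloor\theta k\rfloor+1}\le w_k(\theta)\le e\,\lambda_{\lfloor\theta k(1+L)\rfloor+1}.
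\end{equation}

\begin{thm}\label{thm:construct}
For each $\epsilon\in(0,1)$ there is a constant $c=c(\epsilon)\in(0,1)$ with the following property. For all $2\le k\le p$ and every $\bSigma\succ0$, there are a $k$-partition and an admissible $\bS\preceq\bSigma$ such that
\[
S_{jj}\ge c\,w_k(c)\quad\text{for all but at most $\epsilon p$ indices $j$.}
\]
\end{thm}

Algorithm \ref{alg} gives the construction when $k$ is at most a small fraction of $p$. Each group is the union of two random sets. Random combinations of the variables in the first set are observed, with noise, along the low-variance eigenvectors. The second set and its combinations are drawn from the posterior given this observation. The two collections of combinations then nearly cancel along those eigenvectors. If the observation carries much less than $kL$ nats, it does not reveal the first set. The two sets are then almost disjoint, and the cancellation leaves most individual coordinates intact.

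\begin{algorithm}[ht]
\caption{Groups and knockoffs by posterior pairing}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bSigma$, constants $\delta,\theta$, a size $2\le k\le\delta^3p$, and a level $t$ with $H:=H_{\theta k}(t)\le\theta kL$.
\STATE Set $h=\lfloor k/2\rfloor$, $\ell=\lfloor\theta k\rfloor$, $r=\min\{k,\lfloor\theta kL/H\rfloor\}$ (with $r=k$ if $H=0$), and $\cR=[p]$.
\STATE Collect the rows $\sqrt{t/\lambda_i}\,\bu_i^\top$, $i>\ell$, in $\bA_1$ if $\lambda_i\le t/e$ and in $\bA_2$ otherwise.
\WHILE{$|\cR|\ge\delta p$}
\STATE Draw a uniform $h$-subset $B\subseteq\cR$, then $\bF\in\mathbb{R}^{p\times r}$ with independent $\mathcal{N}(0,\bP_B^\ell)$ columns.
\STATE Draw an independent standard Gaussian matrix $\bE$ and set $\bO=\bA_1\bF+\sqrt{h/p}\,\bE$.
\STATE Draw $(B',\bF',\bE')$ as a conditionally independent copy of $(B,\bF,\bE)$ given $\bO$.
\STATE Make $B\cup B'$ a group, remove it from $\cR$, and append the columns of $\bF-\bF'$ to $\bZ$.
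\ENDWHILE
\STATE Make each remaining variable a singleton group.
\STATE Delete the columns of $\bZ$ that have large Pietsch weight (Section \ref{pf:construct}).
\STATE \textbf{Output:} the partition and the largest multiple $\bS$ of $\bZ\bZ^\top$ with $\bS\preceq\bSigma$.
\end{algorithmic}
\end{algorithm}

The algorithm explains the form of Definition \ref{def:w}. Each column costs about $H$ nats, and each group needs at least one column. This gives the constraint. The whole partition can pay for about $pL/H$ columns, while a separation of order $t$ requires about $N(t)$ columns. The ratio of these numbers appears in the denominator.

\vspace*{.75cm}
\noindent{\huge\sc Results}

\section{A limit for every partition}\label{sec:limit}

For typical eigenvectors, nothing improves on Theorem \ref{thm:construct}.

\begin{thm}\label{thm:limit}
Fix a spectrum $\bLambda=\diag(\lambda_1,\dots,\lambda_p)$ and an integer $1\le k<p/13$. Let $\bSigma=\bU\bLambda\bU^\top$, where $\bU$ is a uniformly random orthogonal matrix. With probability at least $1-5e^{-kL}$, simultaneously for all $k$-partitions and all admissible $\bS$,
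\[
\frac1p\sum_{j=1}^pS_{jj}\le C\,w_k(13).
\]
\end{thm}

The constants $c$ and $13$ inside the two bounds differ only by a constant factor in the group size. To see this, take an integer $K$ with $cK\ge13(1+\log K)$ and suppose $Kk\le p$. Since $L\le(1+\log K)\log(ep/(Kk))$, Definition \ref{def:w} gives
\[
w_{Kk}(c)\ge\frac{w_k(13)}{1+\log K}.
\]
Whatever average separation is possible with random eigenvectors and groups of size $k$ is therefore possible, up to a constant, for most variables under \emph{every} choice of eigenvectors, with groups of size $Kk$.

Combining Theorem \ref{thm:limit} with \eqref{eq:sandwich} and Theorem \ref{thm:me}(i) gives a comparison with existing software. For random eigenvectors, the best $k$-partition improves the average separation by at most a constant factor over ME knockoffs on any partition with mean group size at least $216\,kL$.

At equal group size, however, the choice of groups can gain a power of $p$. Suppose that $D$ eigenvalues equal a sufficiently small $\alpha$ and the others equal one, with $26k\le D\le p/k$. A prescribed partition into groups of size $k$ may be limited to $2\alpha$, by Theorem \ref{thm:me}(iii). The level $t=\alpha(ep/k)^{ck/D}$ is feasible for $w_k(c)$ and has $N(t)\le2p/k$, while $H_{13k}(t')\ge(D/2)\log(t'/\alpha)$ for all $t'$. Thus
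\[
w_k(c)\ge\tfrac13\,\alpha\,(ep/k)^{ck/D},
\qquad
w_k(13)\le\alpha\,(ep/k)^{26k/D}.
\]

\section{The least favorable covariance}\label{sec:worst}

For Gaussian variables, $1/\Omega_{jj}$ is the variance of $X_j$ given all the others. It is the separation obtained by resampling $X_j$ alone, as the conditional randomization test does. The product $S_{jj}\Omega_{jj}$ is therefore a scale-free measure of efficiency. Define
\[
d(p,k)=k+\min\bigl\{kL,\sqrt{pL}\bigr\}.
\]

\begin{thm}\label{thm:worst}
Let $2\le k\le p$ and $d=d(p,k)$.
\begin{enumerate}
\item[(i)] For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that every $\bSigma\succ0$ has a $k$-partition and an admissible $\bS\preceq\bSigma$ with $S_{jj}\Omega_{jj}\ge c_\epsilon d/p$ for all but at most $\epsilon p$ indices.
\item[(ii)] There is a correlation matrix $\bSigma\preceq2\bI$, with $\max_j\Omega_{jj}\le3$ and $\max_{i\ne j}|\Sigma_{ij}|\le Cd/p$, for which every $k$-partition and every admissible $\bS$ satisfy $\tr(\bS)/p\le Cd/p$.
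\end{enumerate}
\end{thm}

When $k=o(p)$, the matrix in (ii) has vanishing correlations and variance inflation factors of at most three. Nevertheless, the average correlation between a variable and its knockoff tends to one, however the groups are formed. Table \ref{tab} lists the three regimes of $d(p,k)$. By Theorem \ref{thm:me}(ii), ME knockoffs on any $\lceil p/k\rceil$ groups have efficiency at least $k/(2p)$. The last column shows how far this guarantee can be improved.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Group size & Optimal worst-case efficiency & Ratio to $k/p$\\
\midrule
$2\le k\le\sqrt{p/\log p}$ & $k\log(p)/p$ & $\log p$\\[2pt]
$\sqrt{p/\log p}\le k\le\sqrt{p\log p}$ & $\sqrt{\log(p)/p}$ & $\sqrt{p\log p}\,/k$\\[2pt]
$\sqrt{p\log p}\le k\le p$ & $k/p$ & $1$\\
\bottomrule
\end{tabular}
\caption{The rates in Theorem \ref{thm:worst}, up to constant factors.}\label{tab}
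\end{table}

\section{Power in sparse linear models}\label{sec:power}

We observe $n$ independent samples $(\bX,\by)$ from
\[
X\sim\mathcal{N}(0,\bSigma),\qquad Y\mid X\sim\mathcal{N}(X^\top\bbeta,1).
\]
The vector $\bbeta$ has $\nu$ nonzero entries $\pm b$, at uniformly random positions and with independent fair signs. Probabilities include the randomness of $\bbeta$. The partition and the law of the knockoffs may depend on $\bSigma$ and the parameters, but not on $\bbeta$ or the data. Let $\mathcal{C}_p$ be the set of correlation matrices with $\bSigma\preceq2\bI$ and $\max_j\Omega_{jj}\le3$.

\begin{thm}\label{thm:power}
Fix $q,\epsilon\in(0,1)$. Let $p\to\infty$ with $k\ge2$, $\nu\to\infty$, $\nu k/p\to0$ and $\nu b^2\le1/2$, and write $d=d(p,k)$.
\begin{enumerate}
\item[(i)] If $\bSigma\in\mathcal{C}_p$ and $nb^2\ge C\log p$, then thresholding the absolute entries of $\bOmega\bX^\top\by/n$ at $b/2$ recovers the support of $\bbeta$ with probability tending to one.
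\item[(ii)] If $\bSigma\in\mathcal{C}_p$ and $nb^2\ge C_{q,\epsilon}(p/d+\log p)$, then for large $p$ some level-$q$ filter with exact knockoffs on a $k$-partition rejects at least $(1-\epsilon)\nu$ non-null groups in expectation. Its statistic uses $b$ but not $\bbeta$.
\item[(iii)] Let $\bSigma\in\mathcal{C}_p$ be the matrix of Theorem \ref{thm:worst}(ii). For every $k$-partition, all exact group knockoffs with any number of copies, and every statistic, even one that uses $\bbeta$, the expected number of rejections at level $q$ is at most
\[
C_q\bigl(1+\nu\,nb^2d/p\bigr).
\]
\end{enumerate}
\end{thm}

For $k\le p/\log p$ we have $\log p\le Cp/d$. In this range the worst-case sample size over $\mathcal{C}_p$ has exact order $p/(b^2d)$, so the regimes of Table \ref{tab}, including the plateau, are also regimes of sample size.

\section{Discussion}

We have determined, up to constants in the separation and the group size, what the spectrum of $\bSigma$ guarantees for group knockoffs. With prescribed groups of equal size, the ME criterion already gives the best such guarantee. Optimizing the groups replaces $\lambda_k$ by the water-filling value. The gain can be polynomial for particular spectra, but it is at most logarithmic for the worst-case efficiency.

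The results have several limitations. Theorem \ref{thm:limit} concerns random eigenvectors. Linkage disequilibrium is largely local, and clustering may do far better on genetic data than the spectrum alone guarantees. Algorithm \ref{alg} is an existence proof. We do not know how to sample its posterior efficiently for large $k$, and its groups need not be contiguous or scientifically meaningful. The blocks of $\bS$ may have low rank, so they are suited to isolated or randomly signed effects, and several effects within one group could cancel. Finally, Theorem \ref{thm:power}(iii) concerns the filter \eqref{eq:filter} and does not cover procedures that first use responses to screen variables or choose groups. Whether the water-filling value can be attained in polynomial time remains open.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
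\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\noindent{\Huge\sc Supplementary information}

\bigskip
\noindent We write $\|\cdot\|$ for the Euclidean and spectral norms. Two standard facts are used more than once. First, if $\bA\succ0$ and $\bT\succeq0$ vanishes outside $B\times B$, then
\begin{equation}\label{eq:short}
\bT\preceq\bA\iff\bT_{BB}\preceq\bigl((\bA^{-1})_{BB}\bigr)^{-1},
\end{equation}
because both sides say that $\|\bT^{1/2}\bA^{-1}\bT^{1/2}\|\le1$. Second, for probability measures $P,Q$ and bounded $f$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_Pf\le\KL(P\|Q)+\log\E_Qe^f .
\end{equation}

\section{Proof of Theorem \ref{thm:me}}

Write $\bS=\bS^{\rm ME}$ and $\bD=\frac{m+1}{m}\bSigma-\bS$. Both are positive definite, and the first-order condition is
\begin{equation}\label{eq:kkt}
m\bS_\gamma^{-1}=(\bD^{-1})_{\cA_\gamma\cA_\gamma},\qquad\gamma\in[g].
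\end{equation}

(i) By \eqref{eq:kkt}, $m\tr(\bS^{-1}\bT)=\tr(\bD^{-1}\bT)$ for every block-diagonal $\bT$. Taking $\bT=\bS$ gives $\tr(\bD^{-1}\bS)=mp$, and so $\tr(\bD^{-1}\bSigma)=\frac{m}{m+1}(p+mp)=mp$. It follows that
\[
\tr(\bS^{-1}\bT)\le p\quad\text{for every block-diagonal }\bT\preceq\bSigma .
\]
This is a matrix form of proportional fairness \citep{kelly1997}. Let $\ell=\lfloor\epsilon p/(4g)\rfloor$ and $\bP=\sum_\gamma\bP^\ell_{\cA_\gamma}$. By \eqref{eq:deflate} we may take $\bT=\lambda_{\ell+1}\bP$. Cauchy--Schwarz gives $P_{jj}^2\le S_{jj}(\bP\bS^{-1}\bP)_{jj}$, hence
\[
\sum_jP_{jj}^2/S_{jj}\le\tr(\bS^{-1}\bP)\le p/\lambda_{\ell+1}.
\]
At most $2g\ell\le\epsilon p/2$ indices have $P_{jj}<1/2$. Any other index with $S_{jj}<\epsilon\lambda_{\ell+1}/8$ contributes more than $2/(\epsilon\lambda_{\ell+1})$ to the sum, so there are at most $\epsilon p/2$ of these.

(ii) By \eqref{eq:kkt} and \eqref{eq:short}, each block of $\bS$, padded with zeros, is at most $m\bD$. Thus $\bS\preceq gm\bD$ and $\frac{m+1}{m}\bSigma\preceq(1+gm)\bD$. Inverting and using \eqref{eq:kkt} again,
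\[
\bS_\gamma^{-1}\preceq\frac{1+gm}{1+m}\,\bOmega_{\cA_\gamma\cA_\gamma}\preceq g\,\bOmega_{\cA_\gamma\cA_\gamma}.
\]
The claim follows from $S_{jj}\ge1/(\bS_\gamma^{-1})_{jj}$.

(iii) For $i\le k$, let $\bu_i$ equal $g^{-1/2}$ on the $i$th variable of each group and zero elsewhere. Complete these vectors to an orthonormal eigenbasis. The projector $\bPi=\sum_{i\le k}\bu_i\bu_i^\top$ has diagonal blocks $\bI/g$. Therefore $\tr(\bS)/g=\tr(\bS\bPi)\le2\tr(\bSigma\bPi)\le2k\lambda_k$. \qed

\section{Proof of Theorem \ref{thm:construct}}\label{pf:construct}

Put $\delta=\epsilon/53$ and $\theta=\delta/(6\log(e/\delta))$. Then
\begin{equation}\label{eq:theta}
\theta\bigl(1+\log(e/\delta^3)\bigr)\le\delta,\qquad
\tfrac92\,\theta\log(2e/\delta)\le\delta,\qquad 6\theta\le\delta .
\end{equation}
Let $t$ attain $w_k(\theta)$, and write $H=H_{\theta k}(t)$ and $N=N(t)$. We show that $S_{jj}\ge c\,w_k(\theta)$ for all but $\epsilon p$ indices, with $c=\theta\delta^3/302$. This suffices because $w_k(c)\le w_k(\theta)$.

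Suppose first that $k>\delta^3p$. The number $\ell_0$ of eigenvalues at or below $t/e$ is at most $\theta k(1+L)\le\delta k$. Take any $k$-partition with $\lceil p/k\rceil\le2p/k$ groups, and set $\bS=(t/e)\sum_\gamma\bP^{\ell_0}_{\cA_\gamma}$. By \eqref{eq:deflate}, $\bS\preceq\bSigma$, and $S_{jj}\ge t/(2e)$ for all but $4\delta p$ indices. Since $t\ge w_k(\theta)$, this case is complete.

From now on $k\le\delta^3p$, and we run Algorithm \ref{alg}. Note that $k/3\le h\le k/2$. Each round removes between $h$ and $2h$ variables. There are therefore at most $p/h$ rounds, and $\bZ$ has at most $R:=rp/h$ columns. Given the earlier rounds, $(B',\bF',\bE')$ has the same law as $(B,\bF,\bE)$, and almost surely
\begin{equation}\label{eq:cancel}
\bA_1(\bF-\bF')=-\sqrt{h/p}\,(\bE-\bE').
\end{equation}

\subsection{The two sets are almost disjoint}

Condition on the earlier rounds, and let $p'=|\cR|\ge\delta p$. Each entry of $\bu_i^\top\bF$ is centered, with variance
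\[
\E\,\bu_i^\top\bP_B^\ell\bu_i\le\E\sum_{j\in B}(\bu_i)_j^2\le h/p'\le h/(\delta p).
\]
We bound the entropy of $\bO$ by that of independent Gaussian entries with the same variances, and subtract the entropy of the noise. With the data processing inequality, this bounds the mutual information by
\begin{equation}\label{eq:info}
I(B;B')\le I(B,\bF;\bO)\le\frac r2\sum_{i>\ell,\ \lambda_i\le t/e}\log\Bigl(1+\frac{t}{\delta\lambda_i}\Bigr)
\le\frac{rH}{2}\log\frac{2e}{\delta}\le\frac{\delta hL}{3}.
\end{equation}
The third inequality uses $\log(1+x/\delta)\le\log(2e/\delta)\log x$ for $x\ge e$. The last uses $rH\le\theta kL\le3\theta hL$ and \eqref{eq:theta}.

If $B''$ is an independent copy of $B$, then for $x>0$,
\[
\E(1+x)^{|B\cap B''|}=\E\sum_{J\subseteq B}x^{|J|}\Pr(J\subseteq B'')\le(1+xh/p')^h .
\]
Take $x=\sqrt{p'/h}$. The right side is at most $e^{\delta h}$, since $h/p'\le\delta^2$. Moreover $\delta\ge(k/p)^{1/3}$ and $2>e^{2/3}$, so $\log(1+x)\ge\frac12\log(2\delta p/k)\ge L/3\ge1$. Applying \eqref{eq:dv} with $f=|B\cap B'|\log(1+x)$ and using \eqref{eq:info} gives
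\begin{equation}\label{eq:overlap}
\E|B\cap B'|\le2\delta h .
\end{equation}

Call an entry of $\bF-\bF'$ \emph{small} if its row is in $B\cup B'$ and its absolute value is less than $\delta$. At most $2\ell\le\delta h$ rows $j\in B$ have $(\bP^\ell_B)_{jj}<1/2$. In the other rows of $B$, an entry of $\bF$ lies in $(-\delta,\delta)$ with probability at most $2\delta$. The same holds for $\bF'$. With \eqref{eq:overlap}, a round produces at most $(3+3+2)\delta hr$ small entries in expectation. Summing over rounds,
\begin{equation}\label{eq:small}
\E\,\#\{\text{small entries of }\bZ\}\le8\delta pr .
\end{equation}

\subsection{The columns have small norm with respect to $\bOmega$}

Let $\bM$ be the matrix $\sqrt t\,\bOmega^{1/2}\bZ$, before any deletion, with its columns written in the eigenbasis of $\bSigma$. Its first $\ell$ rows vanish and we omit them. By \eqref{eq:cancel}, $\bM=\bV-\bV'$, where each round contributes to $\bV$ the $r$ columns of
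\[
\begin{pmatrix}-\sqrt{h/p}\,\bE\\ \bA_2\bF\end{pmatrix},
\]
and $\bV'$ is defined from the primed variables. Pad these matrices with zeros so that they have $\lfloor R\rfloor$ columns.

Given the earlier rounds and $B$, the new columns of $\bV$ are independent $\mathcal{N}(0,\bGamma_B)$ vectors, where $\bGamma_B=\diag(\frac hp\bI,\ \bA_2\bP_B^\ell\bA_2^\top)$. The sets $B$ from different rounds are disjoint. Hence, on every outcome,
\[
\sum_{\text{rounds}}r\,\bGamma_B\preceq\bGamma:=r\diag(\bI,\bA_2\bA_2^\top),
\qquad\|\bGamma\|\le er,\qquad\tr\bGamma\le erN .
\]
Fix a sign vector $\boldsymbol\sigma$ and a vector $\bv$. The quantity $\exp(\bv^\top\bV\boldsymbol\sigma-\frac r2\sum_{\text{rounds}}\bv^\top\bGamma_B\bv)$ is a product of factors, one per round, each with conditional mean one. Therefore $\E\exp(\bv^\top\bV\boldsymbol\sigma)\le\exp(\bv^\top\bGamma\bv/2)$. Averaging over $\bv\sim\mathcal{N}(0,\bI/(2er))$ gives
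\[
\E\exp\frac{\|\bV\boldsymbol\sigma\|^2}{4er}\le\det\Bigl(\bI-\frac{\bGamma}{2er}\Bigr)^{-1/2}\le e^{N/2},
\]
where we used $-\log(1-x)\le2x$ on $[0,1/2]$. Write $\|\bV\|_{\infty\to2}=\max_{\boldsymbol\sigma}\|\bV\boldsymbol\sigma\|$. Summing over at most $2^R$ sign vectors and applying Jensen's inequality,
\[
\E\|\bV\|_{\infty\to2}^2\le4er(R\log2+N/2)\le8r(R+N).
\]
The same argument applies to $\bV'$. No independence between $\bV$ and $\bV'$ is needed to conclude that
\begin{equation}\label{eq:norm}
\E\|\bM\|^2_{\infty\to2}\le32r(R+N).
\end{equation}

\subsection{Deleting columns}

By \eqref{eq:small}, \eqref{eq:norm} and Markov's inequality, with probability at least $1/3$ there are at most $24\delta pr$ small entries and $\|\bM\|^2_{\infty\to2}\le96r(R+N)$. Fix such an outcome.

Pietsch's factorization theorem \citep[Theorem 2.2 of the arXiv version]{tropp2009} states that every real matrix $\bM$ can be written as $\bT\bD$, where $\bD$ is nonnegative and diagonal, $\tr\bD^2=1$, and $\|\bT\|\le\sqrt{\pi/2}\,\|\bM\|_{\infty\to2}$. Delete the columns whose weight $D_{aa}^2$ exceeds $1/(\delta R)$. There are at most $\delta R$ of them. The remaining matrix $\bZ$ satisfies
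\[
t\,\|\bOmega^{1/2}\bZ\|^2\le\frac{\|\bT\|^2}{\delta R}\le K_0:=\frac{151\,r(1+N/R)}{\delta}.
\]
Hence $\bS=(t/K_0)\bZ\bZ^\top\preceq\bSigma$. It is block-diagonal, since each column of $\bZ$ is supported on one group.

Each variable removed in the loop has $r$ entries in the columns of its own group. Among all these entries, at most $24\delta pr$ are small and at most $2h\cdot\delta R=2\delta pr$ are deleted. So at most $52\delta p$ variables have more than $r/2$ entries that are small or deleted. Fewer than $\delta p$ variables remain after the loop. Outside these at most $53\delta p=\epsilon p$ exceptions,
\[
S_{jj}\ge\frac{t}{K_0}\cdot\frac{r\delta^2}{2}=\frac{\delta^3\,t}{302\,(1+N/R)} .
\]
If $r=k$, then $N/R\le1$. Otherwise $r\ge\theta kL/(2H)$, so $N/R\le NH/(\theta pL)$. In both cases $1+N/R\le\theta^{-1}(1+NH/(pL))$, and $S_{jj}\ge c\,w_k(\theta)$. \qed

\section{Proof of Theorem \ref{thm:limit}}

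For a symmetric $k\times k$ matrix $\bM$, write $\mu_1(\bM)\le\dots\le\mu_k(\bM)$ for its eigenvalues. Put
\[
\psi(t)=N(t)/t=\sum_i\min\{1/t,1/\lambda_i\}.
\]
This function is continuous and nonincreasing, and it tends to zero at infinity.

\subsection{A joint bound on small eigenvalues}

The following lemma says that an eigenvalue well below $\psi(t)$ costs about $H_{4k}(t)$ in log-probability, and that the costs of different eigenvalues add up.

\begin{lemma}\label{lem}
Let $0<\lambda_1\le\dots\le\lambda_{p_0}$ with $p_0\ge4k$, and define $N,\psi,H_{4k}$ from these numbers. Let $\bG$ be a $p_0\times k$ standard Gaussian matrix, $\bM=\bG^\top\diag(1/\lambda_i)\bG$, and $a=10^{-5}$. For $x>0$, the following holds with probability at least $1-2e^{-x}$. For every $J\subseteq[k]$ and all positive $(t_\rho)_{\rho\in J}$ with $\mu_\rho(\bM)\le a\psi(t_\rho)$,
\[
\sum_{\rho\in J}H_{4k}(t_\rho)\le3k+5x .
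\]
\end{lemma}

\begin{proof}
Levels $t_\rho<\lambda_{4k}$ contribute nothing and can be discarded. Raising $\lambda_1,\dots,\lambda_{4k}$ to $\lambda_{4k}$ decreases $\bM$, and it leaves $\psi(t)$ and $H_{4k}(t)$ unchanged for $t\ge\lambda_{4k}$. After rescaling, we may thus assume that $\lambda_1=\dots=\lambda_{4k}=1$ and that all levels are at least one. For $t\ge1$ we then have
\[
N(t)\ge N(1)=\sum_i1/\lambda_i\ge4k,\qquad H_0(t)=4k\log t+H_{4k}(t).
\]

\emph{One direction.} Let $F$ be the distribution function of $Q=\sum_i\xi_i^2/\lambda_i$, with independent standard Gaussian $\xi_i$. For $y\ge0$ and $0<\eta\le1$ we have $\log(1+y/\eta)\ge\log^+y+\min\{1,y\}\log(1/\eta)$. This is immediate for $y\ge1$ and follows from concavity for $y\le1$. Markov's inequality applied to $e^{-tQ/(4a)}$ therefore gives
\[
F(2a\psi(t))\le e^{N(t)/2}\prod_i\Bigl(1+\frac{t}{2a\lambda_i}\Bigr)^{-1/2}\le(2ea)^{N(t)/2}e^{-H_0(t)/2}.
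\]
Consequently, for $t\ge1$,
\begin{equation}\label{eq:ball}
F(2a\psi(t))^{-1/2}\ge\Bigl(\frac{t}{2ea}\Bigr)^ke^{H_{4k}(t)/4}.
\end{equation}

\emph{The good event.} Let $\bz_1,\dots,\bz_k$ be a uniformly random orthonormal basis of $\mathbb{R}^k$, independent of $\bG$, and set
\[
\Phi(\bG)=\E_{\bz}\prod_{\rho=1}^kF(\bz_\rho^\top\bM\bz_\rho)^{-1/2}.
\]
Given the basis, the variables $F(\bz_\rho^\top\bM\bz_\rho)$ are independent and uniform on $(0,1)$. Hence $\E\Phi=2^k$. Also $\E e^{\tr(\bM)/4}=\prod_i(1-1/(2\lambda_i))^{-k/2}\le e^{kN(1)/2}$. With probability at least $1-2e^{-x}$, therefore,
\begin{equation}\label{eq:good}
\Phi(\bG)\le2^ke^x\qquad\text{and}\qquad\tr\bM\le2kN(1)+4x .
\end{equation}
Fix such a $\bG$, and let $J$ and $(t_\rho)$ be as in the statement. We bound $\Phi(\bG)$ from below.

\emph{Finding a small direction at random.} Fix $\rho\in J$, and abbreviate $t=t_\rho$ and $v=a\psi(t)$. Since $N(t)\ge4k$, \eqref{eq:good} gives $\tr\bM\le T:=2kN(t)e^{x/(2k^2)}$. Set
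\[
\zeta=\frac{kv}{T}=\frac{a}{2t}\,e^{-x/(2k^2)}\le1 .
\]
We claim that, whatever the values of $\bz_1,\dots,\bz_{\rho-1}$,
\begin{equation}\label{eq:cap}
\Pr\bigl(\bz_\rho^\top\bM\bz_\rho\le2v\mid\bz_1,\dots,\bz_{\rho-1}\bigr)\ge\Bigl(\frac{\zeta}{225}\Bigr)^{k/2}
=\Bigl(\frac{a}{450\,t}\Bigr)^{k/2}e^{-x/(4k)}.
\end{equation}
The vector $\bz_\rho$ is uniform on the unit sphere of a subspace of dimension $j+1$, where $j=k-\rho$. By the Courant--Fischer theorem, the compression of $\bM$ to this subspace has a unit eigenvector $\be$ with eigenvalue at most $\mu_\rho(\bM)\le v$. If $j=0$, the probability is one.

Otherwise write $\bz_\rho=\be\cos\phi+\boldsymbol\omega\sin\phi$. Here $\boldsymbol\omega$ is independent of $\phi$ and uniform on the unit sphere of a $j$-dimensional space. The cross term vanishes, so
\[
\bz_\rho^\top\bM\bz_\rho\le v+\boldsymbol\omega^\top\bM\boldsymbol\omega\,\sin^2\phi .
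\]
Markov's inequality gives $\boldsymbol\omega^\top\bM\boldsymbol\omega\le2T/j$ with probability at least $1/2$. For $0<u\le1$, the unit sphere of $\mathbb{R}^{j+1}$ has a $u$-net with at most $(3/u)^{j+1}$ points, and so $\Pr(|\sin\phi|\le u)\ge(u/3)^{j+1}$. Take $u^2=vj/(2T)=\zeta j/(2k)$. Using $j\ge(j+1)/2$, the probability in \eqref{eq:cap} is at least
\[
\frac12\Bigl(\frac{\zeta}{36}\Bigr)^{k/2}\Bigl(\frac{j+1}{k}\Bigr)^{(j+1)/2}
\ge\frac12\Bigl(\frac{\zeta}{36}\Bigr)^{k/2}e^{-k/(2e)}\ge\Bigl(\frac{\zeta}{225}\Bigr)^{k/2}.
\]

\emph{Conclusion.} Every factor in the definition of $\Phi$ is at least one. Restrict the expectation to the event that $\bz_\rho^\top\bM\bz_\rho\le2a\psi(t_\rho)$ for all $\rho\in J$. By \eqref{eq:ball} and \eqref{eq:cap},
\[
\Phi(\bG)\ge\prod_{\rho\in J}\Bigl(\frac{t_\rho}{1800\,e^2a}\Bigr)^{k/2}e^{H_{4k}(t_\rho)/4-x/(4k)}
\ge\exp\Bigl(\frac14\sum_{\rho\in J}H_{4k}(t_\rho)-\frac x4\Bigr),
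\]
because $1800e^2a<1$. Comparing with \eqref{eq:good} and using $4\log2<3$ proves the lemma.
\end{proof}

\subsection{All subsets of size $k$}

Write $H=H_{13k}\le H_{4k}$, $s=2w_k(13)$ and $c_0=a/16$. Let $p_0$ be the number of eigenvalues at or below $s$. By \eqref{eq:sandwich}, $p_0>13k$. Define
\[
\bOmega^0=\sum_{i\le p_0}\lambda_i^{-1}\bu_i\bu_i^\top .
\]
We claim that, with probability at least $1-5e^{-kL}$, every $k$-subset $B$ has two properties:
\begin{enumerate}
\item[(a)] If $\mu_\rho(\bOmega_{BB})\le c_0\psi(t_\rho)/p$ for all $\rho$ in a set $J$, then $\sum_{\rho\in J}H(t_\rho)\le13kL$.
\item[(b)] The number $r_B$ of eigenvalues of $\bOmega^0_{BB}$ at or below $c_0p_0/(ps)$ satisfies $r_BH(s)\le13kL$.
\end{enumerate}
Fix $B$ and put $x=2kL\le2p$. The transpose of the $k\times p$ submatrix of $\bU$ with rows $B$ can be realized as $\bG(\bG^\top\bG)^{-1/2}$, where $\bG$ is a $p\times k$ standard Gaussian matrix. The Courant--Fischer theorem gives
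\[
\mu_\rho(\bOmega_{BB})\ge\mu_\rho(\bG^\top\bLambda^{-1}\bG)/\|\bG\|^2,
\]
and the same holds for $\bOmega^0$ with the first $p_0$ eigenvalues and rows in the numerator. By Gaussian concentration, $\|\bG\|\le\sqrt p+\sqrt k+\sqrt{2x}\le4\sqrt p$ with probability at least $1-e^{-x}$.

Since $3k+5x\le13kL$, Lemma \ref{lem} for the full spectrum gives (a). The lemma for $\lambda_1,\dots,\lambda_{p_0}$ gives (b), because this truncated spectrum has $\psi(s)=p_0/s$ and the same value of $H_{4k}(s)$. The failure probability for $B$ is at most $5e^{-2kL}$. There are at most $e^{kL}$ subsets, which proves the claim. The rest of the argument is deterministic.

\subsection{Bounding the trace}

If $t\ge s$ and $H(t)\le13kL$, Definition \ref{def:w} gives $t\le\frac s2(1+N(t)H(t)/(pL))$. Since $t-s/2\ge t/2$, it follows that
\begin{equation}\label{eq:rate}
\frac1{\psi(t)}\le\frac{s\,H(t)}{pL}.
\end{equation}
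Fix a $k$-subset $B$ and write $\mu_\rho=\mu_\rho(\bOmega_{BB})$. For each $\rho\le r_B$, set $t_\rho=s$ if $\mu_\rho\ge c_0\psi(s)/p$. Otherwise choose $t_\rho>s$ with $\mu_\rho=c_0\psi(t_\rho)/p$. The values $H(t_\rho)$ of the first kind sum to at most $13kL$ by (b), and so do those of the second kind by (a). In particular \eqref{eq:rate} applies to every $t_\rho$, and
\begin{equation}\label{eq:inverse}
\sum_{\rho\le r_B}\frac1{\mu_\rho}\le\frac p{c_0}\sum_{\rho\le r_B}\frac1{\psi(t_\rho)}\le\frac{26\,ks}{c_0}.
\end{equation}

Let $0\preceq\bT\preceq2\bSigma$ vanish outside $B\times B$. Let $\bPi$ project onto the eigenvectors of $\bOmega^0_{BB}$ counted by $r_B$. By \eqref{eq:short}, $\bT_{BB}\preceq2(\bOmega_{BB})^{-1}$. Since $\bPi$ has rank $r_B$, Ky Fan's maximum principle and \eqref{eq:inverse} give $\tr(\bPi\bT_{BB})\le52ks/c_0$. On the complement, $\bI-\bPi\preceq\frac{ps}{c_0p_0}\bOmega^0_{BB}$. Hence
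\begin{equation}\label{eq:block}
\tr\bT\le\frac{52\,ks}{c_0}+\frac{ps}{c_0p_0}\tr(\bT\bOmega^0).
\end{equation}

Now take any $k$-partition and any admissible $\bS$. Merge pairs of groups for as long as the size limit allows. The matrix $\bS$ stays admissible, and at most one group has size at most $k/2$, so there are at most $3p/k$ groups. Apply \eqref{eq:block} to each block of $\bS$, padded with zeros, with $B$ any $k$-subset containing its group. Since $\tr(\bS\bOmega^0)\le2\tr(\bSigma\bOmega^0)=2p_0$, summing gives $\tr\bS\le158\,ps/c_0$. \qed

\section{Proof of Theorem \ref{thm:worst}}

(i) Rescaling the variables preserves block structure, the relation $\bS\preceq\bSigma$, and the products $S_{jj}\Omega_{jj}$. We may therefore assume $\Omega_{jj}=1$ for all $j$. Then $\sum_i1/\lambda_i=p$, which gives $\lambda_i\ge i/p$, $N(t)\le pt$ and $H_0(t)\le pt$. Let $c$ be the constant of Theorem \ref{thm:construct}. By \eqref{eq:sandwich}, $w_k(c)\ge ck/p$. The level
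\[
t=\frac cp\min\{kL,\sqrt{pL}\}
\]
is feasible and has $N(t)H_{ck}(t)\le pL$, so also $w_k(c)\ge t/2$. Together these give $w_k(c)\ge cd/(3p)$, and Theorem \ref{thm:construct} applies.

(ii) Let $K>26$ be a large absolute constant and $D=\lceil Kd\rceil$. If $D>p/4$, take $\bSigma=\bI$, for which $\tr\bS\le2p\le8D$. Otherwise let $\bPi$ be a uniformly random orthogonal projector of rank $D$, and put
\[
\bSigma^*=\bI-(1-D/p)\bPi .
\]
This matrix has $D$ eigenvalues equal to $D/p$ and the rest equal to one. We have $13k\le D/2$ and $k\le p/(4K)$. As $k\log(ep/k)$ is increasing on $[1,p]$, we also have $13kL<p/2$ when $K$ is large.

We show that $w_k(13)\le2eD/p$. It is enough to consider feasible levels $t>eD/p$. For these, $D/2\le H_{13k}(t)\le13kL$. Thus $d<kL$, which forces $D\ge d\ge\sqrt{pL}$. A level $t\ge e$ would have $H_{13k}(t)\ge p-13k>13kL$, so $t<e$ and $N(t)\ge p\min\{1,t\}\ge pt/e$. The objective in Definition \ref{def:w} is then at most
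\[
\frac{t\,pL}{N(t)H_{13k}(t)}\le\frac{2eL}{D}\le\frac{2eD}{p}.
\]
By Theorem \ref{thm:limit}, all matrices admissible for $\bSigma^*$ on any $k$-partition have trace at most $CD$, except with probability $5e^{-kL}\le5/(ep)$.

The squared length of the projection of a fixed unit vector onto a random $D$-dimensional subspace exceeds $2D/p$ with probability at most $\exp(-D(1-\log2)/2)$ \citep[Lemma 2.2]{dasgupta2003}. Since $d\ge\min\{kL,\sqrt p\}\ge\log p$ and $p\ge4K$, for large $K$ there is an outcome on which the trace bound holds and $\max_j\Pi_{jj}\le2D/p$. On this outcome,
\[
\tfrac12\le\Sigma^*_{jj}\le1,\qquad|\Sigma^*_{ij}|\le2D/p\ \ (i\ne j),\qquad
\bigl((\bSigma^*)^{-1}\bigr)_{jj}=1+(p/D-1)\Pi_{jj}\le3 .
\]
Standardizing the variables increases the norm of $\bSigma^*$, the absolute values of its entries and the trace of $\bS$ by a factor of at most two. It does not increase the diagonal of the inverse. The resulting correlation matrix has all the stated properties. \qed

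\section{Proof of Theorem \ref{thm:power}}

\subsection{Sufficient sample sizes}

Take $m=1$ and Gaussian knockoffs $\tilde X$ with an admissible $\bS\preceq\bSigma$. The vectors $X^+=(X+\tilde X)/2$ and $X^-=(X-\tilde X)/2$ are independent, with covariances $\bSigma-\bS/2\succeq\bSigma/2$ and $\bS/2$. Given $\bbeta$, we have $\Var Y\le1+2\nu b^2\le2$, and
\[
\hat\bbeta=\frac1n(\bSigma-\bS/2)^{-1}(\bX^+)^\top\by
\]
is unbiased for $\bbeta$. Each coordinate is an average of $n$ independent products of two centered, jointly Gaussian variables, with variances at most $2\Omega_{jj}\le6$ and $2$. Since $b\le1$, Bernstein's inequality gives $\Pr(|\hat\beta_j-\beta_j|\ge b/2)\le2e^{-c_1nb^2}$ for an absolute $c_1>0$. Put $\hat s_j=\sign(\hat\beta_j)\mathbf{1}\{|\hat\beta_j|\ge b/2\}$. If $nb^2\ge C\log p$, then with probability tending to one
\begin{equation}\label{eq:signs}
\hat s_j=\sign(\beta_j)\quad\text{for all }j .
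\end{equation}
The case $\bS=0$ proves (i).

For (ii), let $\alpha=\min\{\epsilon/3,q/4\}$. By Theorem \ref{thm:worst}(i), choose the partition and $\bS\preceq\bSigma$ so that $S_{jj}\ge s_0:=c_{q,\epsilon}\,d/p$ for all but $\alpha^2p/3$ indices. Define
\[
W_\gamma=\sum_{j\in\cA_\gamma}\hat s_j\,(\bX^-_j)^\top\by .
\]
Swapping a group with its knockoffs fixes $\bX^+$ and negates that group's columns of $\bX^-$. Thus $\tau_\gamma=|W_\gamma|$ and $\kappa_\gamma=\mathbf{1}\{W_\gamma<0\}$ define a valid statistic.

Call an index $j$ with $\beta_j\ne0$ \emph{good} if it is the only such index in its group, $S_{jj}\ge s_0$, and $\beta_j(\bX_j^-)^\top\by>0$. The first condition fails with probability at most $\nu k/p$, and the second with probability at most $\alpha^2/3$. When both hold, $X_j^-Y$ has mean $S_{jj}\beta_j/2$ and variance at most $2S_{jj}$. By Chebyshev's inequality, the third then fails with probability at most $8/(nb^2s_0)$, which is at most $\alpha^2/3$ when $C_{q,\epsilon}$ is large.

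For large $p$, Markov's inequality shows that at most $\alpha\nu$ of the $\nu$ indices fail to be good, with probability at least $1-\alpha$. If \eqref{eq:signs} also holds, then every null group has $W_\gamma=0$, at least $(1-\alpha)\nu$ groups have $W_\gamma>0$, and at most $\alpha\nu$ have $W_\gamma<0$. For large $\nu$ we have $1+\alpha\nu\le q(1-\alpha)\nu$, so the filter rejects every group with $W_\gamma>0$. The expected number of true rejections is at least $(1-\alpha-o(1))(1-\alpha)\nu\ge(1-\epsilon)\nu$.

\subsection{The bound for every statistic}

Fix $\bbeta$. Let $P$ be the joint law of $\by$ and all copies of the design. Let $Q$ be their law after the copies in each group are permuted uniformly and independently. Let $R$ denote the number of rejections.

By exchangeability, a fixed choice of permutations does not change the law of the copies. Its only effect is that the response is generated from some copy $a_\gamma$ in group $\gamma$. The divergence of $P$ from the resulting law is
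\[
\frac n2\,\E\Bigl(\sum_\gamma\bbeta_\gamma^\top\bigl(X^{(0)}_\gamma-X_\gamma^{(a_\gamma)}\bigr)\Bigr)^2
=n\sum_{\gamma:\,a_\gamma\ne0}\bbeta_\gamma^\top\bS_\gamma\bbeta_\gamma ,
\]
because differences belonging to distinct groups are uncorrelated. By convexity, $\KL(P\|Q)\le n\bbeta^\top\bS\bbeta$.

Under $Q$, condition on the unpermuted data. The magnitudes are then fixed, and the winners are independent and uniform. List the groups with $\tau_\gamma>0$ by decreasing magnitude. Let $v_+$ and $v_-$ be the running counts of winners equal to zero and different from zero. Since $q<1$, we can choose $u>0$, depending only on $q$, such that $\eta:=\log(2-e^{-u})-qu>0$. The process
\[
(2-e^{-u})^{v_+}\,e^{-uv_-/m}
\]
is a nonnegative supermartingale started at one, because $1-e^{-u}\le m(1-e^{-u/m})$. If $R\ge1$, then at the threshold \eqref{eq:filter} we have $v_+=R$ and $v_-\le qmR$, so the process reaches $e^{\eta R}$. The maximal inequality gives $Q(\eta R\ge x)\le e^{-x}$ for $x>0$, and hence $\E_Qe^{\eta R/2}\le2$. By \eqref{eq:dv},
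\[
\E_PR\le\frac2\eta\bigl(\log2+n\bbeta^\top\bS\bbeta\bigr).
\]
Finally, $\E\,\bbeta^\top\bS\bbeta=\nu b^2\tr(\bS)/p$, and $\tr\bS\le Cd$ by Theorem \ref{thm:worst}(ii). This proves (iii). \qed

\end{document}
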